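# A Second Infinite-Width Limit for Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wide networks in NTK parametrization are usually described as kernel machines. For unregularized cross-entropy on one-hot labels, this description eventually fails. We determine what replaces it for deep nonlinear networks. At width $n$ and time $e^{\tau\sqrt n}$, the rescaled logits and the empirical NTK converge to deterministic limits, and hidden representations move by order one. The velocity of the limiting logits is the hard-margin support vector machine of the current kernel on the currently active constraints. For feedforward networks of any depth and equal widths, we prove this on a nontrivial interval of $\tau$. The interval becomes arbitrarily long as the last hidden layer is made proportionally narrower. It is the whole half-line when that proportion vanishes, and also for residual networks with zero-initialized branches. In this limit the ensemble over initializations collapses, and generalization can occur long after the data are fitted.

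## 1 Introduction

The neural tangent kernel (NTK) reduces the training of a wide network to a deterministic equation in function-space (Jacot et al., 2018; Lee et al., 2019). Plenk et al. (2026) proved that this reduction holds for cross-entropy, uniformly in time, if the parameters are regularized or the labels are smoothed. Both modifications keep the logits bounded.

With one-hot labels and no regularizer, the logits diverge and the empirical NTK eventually leaves its initial value (Yu et al., 2025). This leaves open whether standard classification has any infinite-width description after the lazy regime ends.

We show that it does. At time $t=e^{\tau\sqrt n}-1$,
$$
\frac{f_{\theta_t}}{\sqrt n}\to F_\tau,\qquad \hat\Theta_{\theta_t}\to\Theta_\tau,\qquad \frac{d^+}{d\tau}F_\tau=\operatorname{SVM}(\Theta_\tau,\mathcal A_\tau),
$$
where $\mathcal A_\tau$ is the set of smallest margins of $F_\tau$. The NTK parametrization therefore has a feature-learning limit of its own.

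There are two obstacles. On this scale the softmax becomes a hard minimum, so the limiting vector field is discontinuous. Moreover, the parameters travel a distance of order $\sqrt n$, over which the usual Hessian bounds give no stability. We handle the first by a monotonicity argument and the second by tail bounds for backpropagated signals that are uniform in the step size.

The contributions are the following.

- We prove convergence to a deterministic limit at any depth and for any number of classes (Theorem 3.1). No assumption on the support vectors is needed.
- We identify its law of motion and prove feature learning in every layer of width comparable to $n$ (Theorems 3.2 and 3.3).
- We show that loss-normalized gradient descent follows the same limit in $O(\sqrt n)$ steps (Corollary 3.5).
- We deduce the collapse of the ensemble and give an example of delayed generalization without weight decay (Sections 4 and 5).

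For deep feedforward networks with a fixed positive width ratio, including equal widths, we do not prove that the limit extends to all $\tau$.

## 2 Preliminaries

### 2.1 Wide networks in NTK parametrization

Inputs lie in a compact set $\mathcal X\subset\mathbb R^d$. With $a^0=x$ and $n_0=d$, a network with $L$ hidden layers is
$$
h^l=\frac{W^la^{l-1}}{\sqrt{n_{l-1}}}+b^l,\qquad a^l=\phi(h^l),\qquad f_\theta=h^{L+1}\in\mathbb R^K .
$$
The activation $\phi$ is $C^2$ and not affine, and $\phi',\phi''$ are bounded. Examples are tanh, softplus and GELU. Parameters start as independent standard Gaussians unless stated otherwise. We consider two architectures.

- **Feedforward.** The widths are $n_1=\dots=n_{L-1}=m\ge n=n_L$, with $n/m\to\alpha\in[0,1]$. Equal widths give $\alpha=1$. The case $\alpha=0$ corresponds to sending the lower widths to infinity first, as Jacot et al. do. For $L=1$ we set $\alpha=0$.
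- **Residual.** All widths equal $n$, and $\phi$ is bounded. For $2\le l\le L$, the term $h^{l-1}$ is added to $h^l$, and $W^l,b^l$ start at zero.

Let $J_\theta(x)$ be the parameter-Jacobian and $\hat\Theta_\theta(x,x')=J_\theta(x)J_\theta(x')^\top$. Its limit at initialization is the NTK $\Theta$. For feedforward networks $\Theta=\Theta^{L+1}I_K$, where $\Theta^1=\Sigma^1=1+x\cdot x'/d$ and
$$
\Sigma^{l+1}=1+\mathbb E[\phi(H(x))\phi(H(x'))],\quad \dot\Sigma^l=\mathbb E[\phi'(H(x))\phi'(H(x'))],\quad \Theta^{l+1}=\Sigma^{l+1}+\dot\Sigma^l\Theta^l,
$$
with $H\sim\mathcal{GP}(0,\Sigma^l)$ (Jacot et al., 2018; Yang, 2020a).

### 2.2 Unregularized gradient flow

Fix distinct inputs $x_1,\dots,x_N\in\mathcal X$ and labels $y_i\in\{1,\dots,K\}$, where $K\ge2$. We study
$$
\frac{d\theta_t}{dt}=-\nabla\mathcal L(\theta_t),\qquad \mathcal L(\theta)=-\sum_{i=1}^N\log\operatorname{softmax}(f_\theta(x_i))_{y_i}.
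$$
The data and depth are fixed as $n\to\infty$. We write w.h.p. for "with probability tending to one".

### 2.3 Margins in function-space

A constraint is a pair $\nu=(i,j)$ with $j\ne y_i$. Its margin under a function $g$ is $\mu_\nu(g)=g_{y_i}(x_i)-g_j(x_i)$. For a probability vector $q$ on the constraints, put
$$
c_i(q)=\sum_{j\ne y_i}q_{(i,j)}(e_{y_i}-e_j),\qquad\text{so that}\qquad \sum_i\|c_i(q)\|\le\sqrt2 .
$$
For a matrix-valued kernel $\Theta$ with reproducing kernel Hilbert space $\mathcal H_\Theta$, and a set $\mathcal A$ of constraints, define
$$
\operatorname{SVM}(\Theta,\mathcal A)=\arg\min\{\|g\|_{\mathcal H_\Theta}:\ \mu_\nu(g)\ge1\text{ for all }\nu\in\mathcal A\}.
$$
The functional $\mu_\nu$ is represented by $\psi_\nu=\Theta(\cdot,x_i)(e_{y_i}-e_j)$. Let $\psi^*$ be the point of least norm $\gamma$ in $\operatorname{conv}\{\psi_\nu:\nu\in\mathcal A\}$. The projection inequality and Cauchy–Schwarz give
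$$
\min_{\nu\in\mathcal A}\langle\psi_\nu,\psi^*\rangle=\gamma^2,\qquad \operatorname{SVM}(\Theta,\mathcal A)=\psi^*/\gamma^2\quad\text{if }\gamma>0. \tag{1}
$$

## 3 Theoretical results for one-hot cross-entropy

### 3.1 Convergence on the exponential time scale

Write $\theta^\tau$ for the parameters at time $t=e^{\tau\sqrt n}-1$.

**Theorem 3.1.** *For each architecture above, there are $\tau_*\in(0,\infty]$, deterministic functions $F_\tau$ and deterministic kernels $\Theta_\tau$ such that, for all $T<\tau_*$ and $x,x'\in\mathcal X$,*
$$
\sup_{0\le\tau\le T}\left(\Big\|\frac{f_{\theta^\tau}(x)}{\sqrt n}-F_\tau(x)\Big\|+\big\|\hat\Theta_{\theta^\tau}(x,x')-\Theta_\tau(x,x')\big\|\right)\longrightarrow0
$$
*in probability. The limits are continuous in $\tau$, with $F_0=0$ and $\Theta_0=\Theta$. Moreover:*

1. *For feedforward networks, $\tau_*\to\infty$ as $\alpha\downarrow0$, and $\tau_*=\infty$ when $\alpha=0$.*
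2. *For residual networks, $\tau_*=\infty$.*

The proof is in Appendix C, using estimates from Appendices A and B.

### 3.2 The function-space dynamics of the limit

**Theorem 3.2.** *For every $\tau<\tau_*$, we have $\min_\nu\mu_\nu(F_\tau)=\tau$. With $\mathcal A_\tau=\{\nu:\mu_\nu(F_\tau)=\tau\}$, the right derivative exists and satisfies*
$$
\frac{d^+}{d\tau}F_\tau(x)=\operatorname{SVM}(\Theta_\tau,\mathcal A_\tau)(x)\qquad\text{for all }x\in\mathcal X .
$$

At $\tau=0$ all constraints are active. Thus $F_\tau/\tau$ tends to the hard-margin NTK classifier as $\tau\downarrow0$: the kernel predictor is the initial tangent of the new trajectory. The next result shows that the trajectory is not lazy.

**Theorem 3.3.** *There are $c,\tau_0>0$ such that, for each $\tau\in(0,\tau_0]$, w.h.p.*
$$
\max_{i\le N}\frac{\|h^l_{\theta^\tau}(x_i)-h^l_{\theta_0}(x_i)\|_2}{\sqrt{n_l}}\ge c\tau .
$$
*This holds for every hidden layer if $\alpha>0$ or the network is residual, and for $l=L$ if $\alpha=0$.*

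The proofs use a second clock $s=s(\tau)$, which is increasing and satisfies $s(\tau)\le C\tau$. We write $\bar F_{s(\tau)}=F_\tau$ and $\bar\Theta_{s(\tau)}=\Theta_\tau$. For $\alpha>0$, these are the zero-step limits of the width-free Gaussian recursion (8). For $\alpha=0$ there is a simpler closed system.

**Proposition 3.4.** *Let $\alpha=0$. Take independent $H_0\sim\mathcal{GP}(0,\Sigma^L)$ and $G_0\sim\mathcal N(0,I_K)$, and let $B_0=0$. For deterministic measurable probability vectors $q(s)$, put $c_i=c_i(q(s))$ and solve*
$$
\partial_sH(x)=\sum_i\Theta^L(x,x_i)\phi'(H(x_i))\,G\cdot c_i,\quad \partial_sG=\sum_i\phi(H(x_i))c_i,\quad \partial_sB=\sum_ic_i. \tag{2}
$$
*Define*
$$
\begin{aligned}
\bar F_s(x)&=B+\mathbb E[G\phi(H(x))],\\
\bar\Theta_s(x,x')&=\big(1+\mathbb E[\phi(H(x))\phi(H(x'))]\big)I_K+\Theta^L(x,x')\,\mathbb E[\phi'(H(x))\phi'(H(x'))GG^\top].
\end{aligned}\tag{3}
$$
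*There is a choice of $q$ supported, for almost every $s$, on the smallest margins of $\bar F_s$. Every such choice gives the limit of Theorem 3.1, with $\tau=\min_\nu\mu_\nu(\bar F_s)$.*

The exponential time comes only from the decay of the gradient. Dividing the gradient by the loss removes it.

**Corollary 3.5.** *Fix $T<\tau_*$ and a sufficiently small step size $\eta_0$, independent of $n$. The convergence in Theorem 3.1 also holds with $\theta^\tau$ replaced by iterate number $\lfloor s(\tau)\sqrt n/\eta_0\rfloor$ of $\theta\mapsto\theta-\eta_0\nabla\mathcal L(\theta)/\mathcal L(\theta)$.*

Theorem 3.2 is proved in Appendix C and the other three statements in Appendix D.

## 4 The infinite-width ensemble

With a regularizer, the random initial function leaves a nondegenerate distribution over trained predictors, which Plenk et al. compare with a Laplace posterior. Without one, this uncertainty disappears.

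**Corollary 4.1.** *Let $0<\tau<\tau_*$, and suppose $F_\tau(x)$ has a unique largest coordinate $k$. Then $\operatorname{softmax}(f_{\theta^\tau}(x))\to e_k$ in probability.*

Indeed, by Theorem 3.1 the $k$-th logit exceeds all others by order $\sqrt n$. Independently initialized networks thus agree with full confidence at every input off a deterministic decision boundary, whether or not the input is near the training data.

## 5 An example of delayed generalization

The limit fits the training labels for every $\tau>0$. Its test error $\operatorname{err}(F_\tau)$ can nevertheless fall from near chance to near zero.

**Proposition 5.1.** *Let $L=d=1$, $K=2$ and $\delta\in(0,1/4)$. There are a distribution with noiseless labels, a sample size $N$ and an admissible activation such that, with probability at least $1-\delta$ over the sample,*
$$
\liminf_{\tau\downarrow0}\operatorname{err}(F_\tau)\ge\tfrac12-\delta,\qquad \limsup_{\tau\to\infty}\operatorname{err}(F_\tau)\le\delta .
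$$

The activation is constructed for this purpose in Appendix E. The example shows that the evolution of the kernel can decide whether the network generalizes.

## 6 Related Work

For linear models, cross-entropy training selects the maximum-margin direction (Soudry et al., 2018), and normalizing the gradient accelerates this (Nacson et al., 2019). Lyu and Li (2020) and Chizat and Bach (2020) describe infinite-time directions of homogeneous networks. Our bound (13) adapts Lyu and Li's monotonicity of the normalized margin to the last layer. Lyu et al. (2024) prove a kernel-to-rich transition with delayed generalization, driven by weight decay.

Two works are closest to ours. Moroshko et al. (2020) identify an exponential transition scale for diagonal linear networks and describe the intermediate regime under a stability condition on support vectors. Xiao and Jia (2026) show that linear logistic regression from a large initialization eventually follows the subgradient flow of the minimum margin. Their time change and minimum-norm velocity are the fixed-kernel versions of ours. Here the model is deep and nonlinear, its dimension diverges, and its kernel evolves.

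Feature-learning limits of deep Gaussian networks are known in the maximal update parametrization for a fixed number of steps (Yang and Hu, 2021; Altrock and Dereich, 2026). Bordelon and Pehlevan (2022) derive continuous-time equations by physics methods, and (8) has the form of their equations. Chizat et al. (2024) prove a continuous-time limit for linear activations. These results do not cover a loss that becomes nonsmooth as the width grows.

Our proof borrows three further ideas. Passing to continuous time through bounds on response kernels follows Celentano et al. (2021). Truncation against sub-Gaussian tails appears in Nguyen and Pham (2023). The cancellation in Lemma C.1 is the monotonicity of subgradient flows (Brézis, 1973).

## 7 Conclusion

Standard classification has a deterministic infinite-width limit beyond the lazy regime. The limit starts in the direction of the NTK support vector machine and continues along the support vector machine of an evolving kernel. The main open question is whether $\tau_*=\infty$ for deep feedforward networks of equal widths, where our guaranteed horizon may be small. It would suffice to prove sub-Gaussian bounds for recursion (8), uniformly in the step size, for as long as the margin stays bounded. Nonsmooth activations and growing datasets also remain open.

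## Appendix A. Properties of the parameter-Jacobian

Let $\mathcal D$ consist of the training inputs and any two test inputs. Constants $C,c>0$ may change from line to line. They do not depend on the widths, the test inputs, or the step size $\eta$, truncation level $\rho$ and controls $q_k$ introduced below.

For vectors or matrices in layer $l$, put $|v|=\|v\|_F/\sqrt{n_l}$ and $\langle v,w\rangle=v^\top w/n_l$. With the conventions $n_{L+1}=1$ and $\delta^{L+1}=I_K$, the backward pass is
$$
g^l=\frac{(W^{l+1})^\top\delta^{l+1}}{\sqrt{n_{l+1}}},\qquad \delta^l=\operatorname{diag}(\phi'(h^l))\,g^l\in\mathbb R^{n_l\times K}.
$$
In the residual case, $\delta^{l+1}$ is added to $\delta^l$ for $l<L$. The gradients of $c^\top f$ in $W^l$ and $b^l$ are $\delta^lc\,(a^{l-1})^\top/\sqrt{n_ln_{l-1}}$ and $\delta^lc/\sqrt{n_l}$. Hence
$$
\hat\Theta(x,x')=\sum_{l=1}^{L+1}\big(1+\langle a^{l-1}(x),a^{l-1}(x')\rangle\big)\langle\delta^l(x),\delta^l(x')\rangle. \tag{4}
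$$

### A.1 Regularity at distance $\sqrt n$

Call $\theta$ *$R$-bounded* if $\|W^l\|_{\rm op}\le R\sqrt{n_{l-1}}$ for $l\ge2$, and $|a^l(x)|\le R$ for $0\le l\le L$ and $x\in\mathcal D$. The hidden widths are nonincreasing, so Gaussian operator norm bounds and the law of large numbers show that $\theta_0$ is $C$-bounded w.h.p.

Let $T_\rho(g)=|(\operatorname{abs}(g)-\rho)_+|$, with the inner operations taken entrywise, and let $T_\rho(\theta)=\max_{l\le L,\,x\in\mathcal D}T_\rho(g^l(x))$.

**Lemma A.1.** *Let $\theta$ be $R$-bounded and $D=\|\theta'-\theta\|_2\le r\sqrt n$. There is $C=C(R,r)$ such that $\theta'$ is $C$-bounded and, for $x\in\mathcal D$ and $\rho\ge1$,*
$$
\|J_{\theta'}(x)\|\le C,\qquad \|J_{\theta'}(x)-J_\theta(x)\|\le C\min\Big\{D,\ \frac{\rho D}{\sqrt n}+T_\rho(\theta)\Big\}.
$$

The tail condition concerns $\theta$ only. This will let us avoid estimating tails along the true flow.

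*Proof.* Write $\Delta$ for the difference between the two networks. The forward pass gives
$$
\|\Delta h^l\|_2\le C\|\Delta h^{l-1}\|_2+(R+1)D,
$$
without the first term when $l=1$. Thus $\|\Delta h^l\|_2\le CD$ and $|\Delta h^l|\le CD/\sqrt n$. It follows that $\theta'$ is $C$-bounded. The backward pass gives $|g^l|,|\delta^l|\le C$ for both networks, and (4) bounds the Jacobian.

For the differences, $|\Delta g^l|\le C|\Delta\delta^{l+1}|+CD/\sqrt n$. Split each entry of $g^l$ into a part bounded by $\rho$ and its excess. Since $\phi'$ is Lipschitz and bounded,
$$
\big|\Delta[\operatorname{diag}(\phi'(h^l))g^l]\big|\le C\big(|\Delta g^l|+\rho|\Delta h^l|+T_\rho(g^l)\big). \tag{5}
$$
The last two terms can instead be replaced by $\|\Delta h^l\|_\infty|g^l|\le CD$. Downward induction from $\Delta\delta^{L+1}=0$ bounds every $|\Delta\delta^l|$ by the claimed minimum. Each Jacobian block changes by at most $C(|\Delta\delta^l|+|\Delta a^{l-1}|)$. ∎

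### A.2 Positivity at initialization

The following is a standard finite-difference argument; compare Carvalho et al. (2025).

**Lemma A.2.** *The contribution of the first layer to $\Theta$ is positive definite on the training inputs.*

*Proof.* The contribution is $\Theta^1\dot\Sigma^1\cdots\dot\Sigma^LI_K$, or $\Theta^1\dot\Sigma^1I_K$ for residual networks. Every factor is positive semidefinite with positive diagonal. By the Schur product theorem, it suffices to treat $\dot\Sigma^1$.

A null vector $v$ would give $\sum_iv_i\phi'(w\cdot\tilde x_i)=0$ for all $w$, where $\tilde x_i=(x_i/\sqrt d,1)$. Suppose $v_i\ne0$. For each $j\ne i$, choose $u_j$ with $u_j\cdot\tilde x_j=0$ and $u_j\cdot\tilde x_i=1$. Taking differences in the directions $tu_j$ shows that the $(N-1)$-th difference of $\phi'$ with step $t$ vanishes. Then $k\mapsto\phi'(z+kt)$ is a bounded polynomial on the integers, hence constant. As $z,t$ are arbitrary, $\phi$ is affine, a contradiction. ∎

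## Appendix B. The infinite-width limit of Euler iterates

Fix $\eta\in(0,1]$ and deterministic probability vectors $q_0,q_1,\dots$ on the constraints. Starting from $\tilde\theta_0=\theta_0$, define
$$
\tilde\theta_{k+1}=\tilde\theta_k+\eta\sqrt n\sum_iJ_{\tilde\theta_k}(x_i)^\top c_i(q_k).
$$

**Proposition B.1.** *There is $S_*\in(0,\infty]$ such that the following hold for $S<S_*$ and $k\eta\le S$, with constants depending on $S$.*

*(a) $f_{\tilde\theta_k}/\sqrt n$ and $\hat\Theta_{\tilde\theta_k}$ converge pointwise in probability to deterministic limits $F^\eta_k$ and $\Theta^\eta_k$.*

*(b) For each $\rho\ge1$, w.h.p. the Jacobians at $x\in\mathcal D$ are bounded by $C$ and $C$-Lipschitz on the ball $B(\tilde\theta_k,\sqrt n)$, where they satisfy*
$$
\|J_\theta(x)-J_{\tilde\theta_k}(x)\|\le C\rho\frac{\|\theta-\tilde\theta_k\|_2}{\sqrt n}+Ce^{-c\rho^2}. \tag{6}
$$
*For $\alpha=0$ and for residual networks, $S_*=\infty$. For $\alpha>0$, $S_*(\alpha)$ is nonincreasing and tends to infinity as $\alpha\downarrow0$. The constants are uniform over all $\alpha>0$ with $S<S_*(\alpha)$.*

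### B.1 Proportional widths

Let $\alpha>0$. Put $\varepsilon_l=\sqrt\alpha$ for $l<L$ and $\varepsilon_L=1$. The argument also applies with a single hidden layer.

Indices $u,v$ denote pairs $(k,x)$ with $x\in\mathcal D$, and $v<u$ and $v\le u$ compare their steps. Put $c_{(k,x_i)}=c_i(q_k)$, and $c_v=0$ at other inputs. Summing the parameter updates gives
$$
\begin{aligned}
h^l_u&=\frac{W^l_0a^{l-1}_u}{\sqrt{n_{l-1}}}+b^l_0+\eta\sqrt{\frac n{n_l}}\sum_{v<u}\big(1+\langle a^{l-1}_u,a^{l-1}_v\rangle\big)\delta^l_vc_v,\\
g^l_u&=\frac{(W_0^{l+1})^\top\delta_u^{l+1}}{\sqrt{n_{l+1}}}+\eta\sqrt{\frac n{n_l}}\sum_{v<u}a^l_vc_v^\top\langle\delta^{l+1}_v,\delta^{l+1}_u\rangle .
\end{aligned}\tag{7}
$$

We use the following result (Yang, 2020b, Theorem 2.10, with Appendix F for unequal dimensions).

**Master Theorem.** *Consider a fixed finite computation that starts from vectors with i.i.d. Gaussian rows. It may apply coordinatewise $C^1$ maps with polynomially bounded derivatives, and form products $Wa_u/\sqrt{n'}$ and $W^\top\delta_u/\sqrt{n''}$ with independent standard Gaussian matrices $W\in\mathbb R^{n''\times n'}$. Suppose all dimension ratios have finite positive limits, and let $\kappa=\lim\sqrt{n'/n''}$.*

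*Then empirical averages of polynomially bounded functions of the rows converge almost surely to expectations over limiting variables. Coordinatewise maps act directly on these variables. If $X_u,\Delta_u$ represent $a_u,\delta_u$, the two products are represented by*
$$
\xi_u+\kappa\sum_v\mathbb E\Big[\frac{\partial X_u}{\partial\zeta_v}\Big]\Delta_v,\qquad \zeta_u+\kappa^{-1}\sum_v\mathbb E\Big[\frac{\partial\Delta_u}{\partial\xi_v}\Big]X_v .
$$
*The sums run over earlier products with the same matrix. The families $\xi,\zeta$ are centered Gaussian with covariances $\mathbb E X_uX_v$ and $\mathbb E\Delta_u\Delta_v$. All these families and the initial variables are mutually independent. Derivatives are taken with deterministic coefficients held fixed.*

Replace the scalar coefficients in (7) successively by their limits. This changes each vector by $o_P(1)$ in the norm $|\cdot|$. Indeed, the matrix products are bounded operators w.h.p., $\phi$ is Lipschitz, and (5) controls $\delta^l$ when we let $n\to\infty$ and then $\rho\to\infty$.

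Absorbing the initial bias into $\xi$, we obtain the recursion
$$
\begin{aligned}
H^l_u&=\xi^l_u+\varepsilon_l\sum_{v<u}A^l_{uv}\cdot\Delta^l_v,& X^l_u&=\phi(H^l_u),\\
G^l_u&=\zeta^l_u+\sum_{v\le u}B^l_{uv}X^l_v,& \Delta^l_u&=\phi'(H^l_u)G^l_u,\\
A^l_{uv}&=\eta\Sigma^l_{uv}c_v+\frac1{\varepsilon_{l-1}}\mathbb E\frac{\partial X^{l-1}_u}{\partial\zeta^{l-1}_v},& B^l_{uv}&=\varepsilon_l\eta\Pi^l_{uv}c_v1_{v<u}+\frac{\varepsilon_l}{\varepsilon_{l+1}}\mathbb E\frac{\partial\Delta^{l+1}_u}{\partial\xi^{l+1}_v}.
\end{aligned}\tag{8}
$$
The covariances of $\xi^l$ and $\zeta^l$ are
$$
\Sigma^l_{uv}=1+\mathbb E X^{l-1}_uX^{l-1}_v,\qquad \Pi^l_{uv}=\mathbb E\Delta^{l+1}_u(\Delta^{l+1}_v)^\top .
$$
At the ends, $\Sigma^1$ is the input kernel, $\Pi^L_{uv}=I_K$, and the derivative terms in $A^1$ and $B^L$ are absent. For $u=(k,x)$ and $u'=(k,x')$, part (a) now holds with
$$
F^\eta_k(x)=\mathbb E[G^L_uX^L_u]+\eta\sum_{v<u}c_v,\qquad \Theta^\eta_k(x,x')=\sum_{l=1}^{L+1}\Sigma^l_{uu'}\Pi^{l-1}_{uu'} .
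$$

For (b) we need bounds uniform in $\eta$. Let $\|Y\|_*=\sup_{p\ge1}p^{-1/2}\|Y\|_{L^p}$ be the sub-Gaussian norm. We say that, at $u$, layer $l$ has

- *forward bound $P$* if $\Sigma^l_{uu}\le P^2$ and $\|A^l_{uv}\|\le\eta P$ for all $v<u$;
- *backward bound $Q$* if $\operatorname{tr}\Pi^l_{uu}\le Q^2$ and $\sum_v\|B^l_{uv}\|\le Q$.

**Lemma B.2.** *There are $C_0\ge1$ and a continuous nondecreasing function $\Psi(\lambda,P,Q)$ with $\Psi(0,P,Q)=1$, depending only on $N,K,\phi$, with the following property. Let $P,Q\ge1$, $k\eta\le S$ and $\Psi=\Psi(\varepsilon_lS,P,Q)$.*

1. *If layer $l$ has forward bound $P$ through step $k$ and backward bound $Q$ through step $k-1$, then layer $l+1$ has forward bound $C_0P^2\Psi$ at step $k$.*
2. *If the backward bound also holds at step $k$, then at that step $\|H^l_u\|_*+\|G^l_u\|_*\le C_0PQ\Psi$, and layer $l-1$ has backward bound $C_0PQ\Psi$.*

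*Conclusions about layers $0$ and $L+1$ are omitted.*

*Proof.* Drop the index $l$ and put $\lambda=\varepsilon S$.

*Sizes.* Let $\mathsf h_k,\mathsf g_k$ be the largest values of $\|H_u\|_*,\|G_u\|_*$ through step $k$. There are at most $N+2$ indices per step, so
$$
\mathsf h_k\le P+C\varepsilon P\eta\sum_{j<k}\mathsf g_j,\qquad \mathsf g_j\le CQ(1+\mathsf h_j).
$$
The discrete Gronwall inequality gives
$$
1+\mathsf h_k\le2Pe^{C\lambda PQ},\qquad \mathsf g_j\le CPQe^{C\lambda PQ}. \tag{9}
$$
The second bound holds for $j<k$, and also for $j=k$ in case 2.

*Derivatives.* Let $\partial$ be differentiation in a deterministic direction $(\dot\xi,\dot\zeta)$. Let $z_k$ be the largest absolute value of $\partial H_u$ through step $k$. Whenever the backward bound holds at $u=(j,x)$,
$$
\|\partial\Delta_u\|\le C\|\dot\zeta_u\|+C(Q+\|G_u\|)z_j. \tag{10}
$$
Insert this into the equation for $H$ and apply Gronwall's inequality pathwise:
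$$
z_k\le\Big(\|\dot\xi\|_\infty+C\varepsilon P\eta\sum_v\|\dot\zeta_v\|\Big)e^Y,\qquad Y=C\varepsilon P\eta\sum_{j<k}\sum_{x\in\mathcal D}(Q+\|G_{(j,x)}\|).
$$
By (9), $\|Y\|_*\le w:=C\lambda P^2Qe^{C\lambda PQ}$, and hence $\|e^Y\|_{L^2}\le Ce^{Cw^2}$. Set $\Psi=\exp(C'(w+w^2))$, with $C'$ large enough to absorb the factors $1+w$, $e^{C\lambda PQ}$ and $e^{Cw^2}$ that occur below.

*Forward bound.* Varying one coordinate of one $\zeta_v$ gives
$$
\|\mathbb E\,\partial X_u/\partial\zeta_v\|\le C\varepsilon P\eta e^{Cw^2}.
$$
The factor $\varepsilon$ cancels in the definition of $A^{l+1}$. By (9) and Cauchy–Schwarz, the entries of $\Sigma^{l+1}$ are bounded by $CP^2\Psi$. This proves 1.

*Backward bound.* Fix a coordinate of $\Delta_u$. Take $\dot\zeta=0$, and let $\dot\xi_v$ be the sign of that coordinate of $\mathbb E\,\partial\Delta_u/\partial\xi_v$. Applying (10) and summing over coordinates gives
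$$
\sum_v\|\mathbb E\,\partial\Delta_u/\partial\xi_v\|\le C\,\mathbb E[(Q+\|G_u\|)e^Y]\le CPQ\Psi .
$$
Since $\varepsilon_{l-1}\le\varepsilon_l$, the prefactor of this term in $B^{l-1}$ is at most one. The other term has total size at most $C\lambda\mathsf g_k^2\le CQ\Psi$. Finally, $\operatorname{tr}\Pi^{l-1}_{uu}\le C\mathsf g_k^2$. This proves 2. ∎

At $\lambda=0$ the forward bound does not depend on $Q$. We can therefore choose all forward constants first. Take $P_1\ge1$ valid for the input kernel on $\mathcal X$, and set $P_{l+1}=2C_0P_l^2$. Then set
$$
Q_L=\sqrt K+2S,\qquad Q_{L-1}=C_0P_LQ_L\Psi(S,P_L,Q_L),\qquad Q_{l-1}=2C_0P_lQ_l\quad(1<l<L).
$$
These constants do not depend on $\alpha$, and the bounds $P_1$ and $Q_L$ hold at every step. Define
$$
S_*(\alpha)=\sup\{S:\ \Psi(\sqrt\alpha S,P_l,Q_l)\le2\text{ for all }l<L\}.
$$
By continuity and monotonicity, $S_*(\alpha)$ is positive, nonincreasing, and tends to infinity as $\alpha\downarrow0$.

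For $S<S_*$, induct on $k$. At each step, apply part 1 of the lemma upward through the layers and then part 2 downward. All bounds $P_l,Q_l$ persist, so all $H^l_u,G^l_u$ have sub-Gaussian norm at most $C$.

Consequently $T_\rho(\tilde\theta_k)\le Ce^{-c\rho^2}$ w.h.p. Also $\Theta_k^\eta$ is bounded by $C$, so w.h.p. every step has length at most $C\eta\sqrt n$. Lemma A.1 at $\theta_0$ shows that $\tilde\theta_k$ is $C$-bounded. Applying it again at $\tilde\theta_k$ gives (b).

### B.2 Vanishing width ratio

Let $\mathcal J_\theta(x)=\partial h^L(x)/\partial\theta$. We first show that the layers below $h^L$ act as a fixed kernel.

**Lemma B.3.** *Let $\alpha=0$ and $r>0$. Uniformly over $\theta,\theta'\in B(\theta_0,r\sqrt n)$ and $x,x'\in\mathcal D$, in probability,*
$$
\|\mathcal J_\theta(x)-\mathcal J_{\theta'}(x)\|_{\rm op}\to0,\qquad \|\mathcal J_\theta(x)\mathcal J_{\theta'}(x')^\top-\Theta^L(x,x')I_n\|_{\rm op}\to0 .
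$$

*Proof.* For $L=1$ both expressions vanish. Otherwise, fix $V\in\mathbb R^{n\times2}$ with orthonormal columns. Then $V^\top h^L$ is a two-output network with $L-1$ hidden layers of width $m$. Its parameters $\theta^V$ are coordinates of an orthogonal projection of $\theta$, so $\theta_0^V$ is standard Gaussian.

Fix $\epsilon\in(0,1)$. Let $\mathcal G$ be the set of parameters of this smaller network that are $C$-bounded, have $T_\rho\le\epsilon$, and have empirical NTK within $\epsilon$ of $\Theta^LI_2$ on $\mathcal D$. By Section B.1 at step zero, we can fix $\rho\ge1$ so that $\mathcal G$ has probability at least $1/2$ for large $m$. Gaussian isoperimetry gives
$$
\mathbb P\big(\operatorname{dist}(\theta_0^V,\mathcal G)>\epsilon\sqrt m/\rho\big)\le e^{-\epsilon^2m/(2\rho^2)} .
$$
Outside this event, since $n=o(m)$, all $\theta^V$ under consideration lie within $2\epsilon\sqrt m/\rho$ of one point of $\mathcal G$. By Lemma A.1 at width $m$, their Jacobians are within $C\epsilon$ of the Jacobian at that point. Thus
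$$
\|V^\top(\mathcal J_\theta(x)-\mathcal J_{\theta'}(x))\|\le C\epsilon,\qquad \|V^\top\mathcal J_\theta(x)\mathcal J_{\theta'}(x')^\top V-\Theta^L(x,x')I_2\|\le C\epsilon .
$$
Take a $1/4$-net of the unit sphere in $\mathbb R^n$ with at most $9^n$ points. For each pair of net points, choose a $V$ whose range contains both. The total failure probability is at most $81^ne^{-\epsilon^2m/(2\rho^2)}\to0$. The net determines both operator norms up to a factor of two. ∎

An Euler step changes the hidden parameters by $\eta\sum_i\mathcal J(x_i)^\top\delta^L(x_i)c_i$. Integrating $\mathcal J$ along the step and using the lemma, the change in $h^L(x)$ is
$$
\eta\sum_i\Theta^L(x,x_i)\delta^L(x_i)c_i+o_P(1)
$$
in the norm $|\cdot|$. The change in $g^L$ is exactly $\eta\sum_ia^L(x_i)c_i^\top$.

Given the lower layers, the initial rows of $(h^L,g^L)$ are i.i.d. Gaussian, with covariance converging to that of $(H_0,G_0)$. By induction using (5), the rows at step $k$ are within $o_P(1)$ of i.i.d. copies of the Euler scheme for (2). Lemma A.1 keeps each of the finitely many steps in a ball of radius $O(\sqrt n)$, so Lemma B.3 applies throughout. The law of large numbers gives (a), with limits of the form (3).

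The vector field in (2) grows at most linearly. Its Euler iterates are therefore bounded by $e^{CS}(1+\|H_0(\mathcal D)\|+\|G_0\|)$. As before, w.h.p. $\tilde\theta_k$ is $C$-bounded and $T_\rho(g^L)\le Ce^{-c\rho^2}$.

The hidden block of $J$ is $(\delta^L)^\top\mathcal J/\sqrt n$. By Lemma B.3, changes in $J$ are at most $C|\Delta\delta^L|+C|\Delta a^L|+o_P(1)$. Now (5) in layer $L$ gives (6), and Lemma A.1 gives the rest of (b).

### B.3 Residual networks

Equations (7) hold with the skip term added to $h^l$, and with $W^l_0=0$ and $b_0^l=0$ for $2\le l\le L$. No products with hidden Gaussian matrices remain. Replacing the scalar coefficients as in Section B.1 and applying the law of large numbers proves (a).

Since $\phi$ is bounded, $g^L_u$ differs entrywise from its Gaussian initial value by at most $CS$. For $l<L$, the entries of $g^l_u$ are at most $CS\max_v|\delta^{l+1}_v|^2$. Downward induction shows that w.h.p. all $|\delta^l_u|$ are at most $C$, and that $T_\rho(\tilde\theta_k)\le Ce^{-c\rho^2}$. By (4), each step has length at most $C\eta\sqrt n$. Lemma A.1 gives (b) for every $S$. This completes the proof of Proposition B.1. ∎

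## Appendix C. Proofs of Theorems 3.1 and 3.2

We first rescale the flow and compare it with the Euler iterates. We then identify the limiting velocity and return to the original clock. Fix $S<S_*$.

### C.1 Rescaling

For $\nu=(i,j)$, let $p_\nu=\operatorname{softmax}(f_\theta(x_i))_j$. Put $Z=\sum_\nu p_\nu$ and $q_\nu=p_\nu/Z$. Then $-\nabla\mathcal L=Z\sum_\nu q_\nu\nabla_\theta\mu_\nu(f_\theta)$. Define
$$
\vartheta=\frac\theta{\sqrt n},\qquad \bar\mu_\nu(\vartheta)=\frac{\mu_\nu(f_\theta)}{\sqrt n},\qquad \frac{ds}{dt}=\frac Z{\sqrt n}.
$$
The flow becomes $\vartheta'(s)=\sum_\nu q_\nu\nabla\bar\mu_\nu(\vartheta)$.

The probability of each correct class is at least $e^{-\mathcal L}$. Hence $e^{-\mathcal L}e^{-\mu_\nu}\le p_\nu\le e^{-\mu_\nu}$, and
$$
e^{-\mathcal L}e^{-\min\mu}\le Z\le NKe^{-\min\mu},\qquad \sum_\nu q_\nu\bar\mu_\nu-\min_\nu\bar\mu_\nu\le\frac{NKe^{\mathcal L}}{\sqrt n}. \tag{11}
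$$
The last inequality uses $q_\nu\le e^{\mathcal L}e^{-(\mu_\nu-\min\mu)}$ and $ze^{-z}\le1$. We call its left side the *gap* of $q$. Along the flow $\mathcal L\le\mathcal L(\theta_0)=O_P(1)$, so the gap tends to zero uniformly.

### C.2 Closeness to the Euler iterates

**Lemma C.1.** *For each $\eta$, choose controls $q_k$ so that*
$$
\sigma(\eta):=\max_{k\eta\le S}\Big[\sum_\nu q_{k,\nu}\mu_\nu(F^\eta_k)-\min_\nu\mu_\nu(F^\eta_k)\Big]\to0\qquad(\eta\to0).
$$
*Then there is $\beta(\eta)\to0$ such that, for each small $\eta$, w.h.p. the rescaled flow exists on $[0,S]$ and*
$$
\sup_{s\le S}\|\vartheta(s)-\tilde\vartheta_{\lfloor s/\eta\rfloor}\|\le\beta(\eta).
$$

*Proof.* Interpolate $\tilde\vartheta_k=\tilde\theta_k/\sqrt n$ linearly, and let $E(s)=\|\vartheta(s)-\tilde\vartheta(s)\|^2$. Work up to the first time $E=1/4$. Put $k=\lfloor s/\eta\rfloor$ and $e=\vartheta(s)-\tilde\vartheta_k$. For small $\eta$ we have $\|e\|\le\sqrt E+C\eta\le1$, and both speeds are at most $C$.

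By (6), on the segment from $\tilde\vartheta_k$ to $\vartheta$, each gradient $\nabla\bar\mu_\nu$ differs from its value at $\tilde\vartheta_k$ by at most $\omega=C\rho\|e\|+Ce^{-c\rho^2}$. Therefore
$$
\begin{aligned}
\nabla\bar\mu_\nu(\vartheta)\cdot e&\le\bar\mu_\nu(\vartheta)-\bar\mu_\nu(\tilde\vartheta_k)+2\omega\|e\|,\\
\nabla\bar\mu_\nu(\tilde\vartheta_k)\cdot e&\ge\bar\mu_\nu(\vartheta)-\bar\mu_\nu(\tilde\vartheta_k)-\omega\|e\| .
\end{aligned}
$$
Average the first inequality against $q$ and the second against $q_k$. By (11) and Proposition B.1(a), the two gaps are w.h.p. at most $\eta$ and $\sigma(\eta)+\eta$. With $\mathsf d=\min\bar\mu(\vartheta)-\min\bar\mu(\tilde\vartheta_k)$, we get
$$
\vartheta'\cdot e\le\mathsf d+\eta+2\omega\|e\|,\qquad \tilde\vartheta'\cdot e\ge\mathsf d-\sigma(\eta)-\eta-\omega\|e\| .
$$
The nonsmooth term $\mathsf d$ cancels on subtraction. Thus
$$
E'\le C\rho(E+\eta)+C\sigma(\eta)+Ce^{-c\rho^2},
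$$
and Gronwall's inequality gives $E\le Ce^{C\rho S}(\eta+\sigma(\eta)+e^{-c\rho^2})$. Choose $\rho$ so that $e^{-c\rho^2}=\eta+\sigma(\eta)$. The bound is then $Ce^{C\rho S-c\rho^2}$, which tends to zero with $\eta$. In particular $E$ never reaches $1/4$, and the flow extends to $S$. ∎

Choose $q_k$ recursively as a point mass on a smallest margin of $F^\eta_k$. This is possible because $F^\eta_k$ depends only on earlier controls. For these *greedy controls*, $\sigma(\eta)=0$.

By Lemma C.1 and Proposition B.1, w.h.p. the rescaled logits and the kernel of the flow are uniformly close to the step functions $F^\eta_{\lfloor s/\eta\rfloor}$ and $\Theta^\eta_{\lfloor s/\eta\rfloor}$, with an error that vanishes as $\eta\to0$. Comparing two step sizes with the same flow shows that these deterministic step functions are uniformly Cauchy. Call their limits $\bar F_s,\bar\Theta_s$. The flow converges to them in probability, uniformly on $[0,S]$.

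The speed and Jacobian bounds make $\bar F_s$ Lipschitz in $s$. By (6), for every $\rho\ge1$,
$$
\|\bar\Theta_s(x,x')-\bar\Theta_{s'}(x,x')\|\le C\rho|s-s'|+Ce^{-c\rho^2}.
$$
So $\bar\Theta_s$ is continuous.

### C.3 The limiting velocity

Let $M(s)=\min_\nu\mu_\nu(\bar F_s)$, and let $\mathcal A(s)$ be the set of minimizers. Integrating (6) along one step gives
$$
F^\eta_{k+1}(x)-F^\eta_k(x)=\eta\sum_i\Theta^\eta_k(x,x_i)c_i(q_k)+\eta\,O(\rho\eta+e^{-c\rho^2}).
$$
Let $q(\cdot)$ be a weak-$*$ limit point of the greedy controls as $\eta\to0$. Sum over the steps, let $\eta\to0$, and then let $\rho\to\infty$. This gives
$$
\bar F_s(x)=\int_0^s\sum_i\bar\Theta_r(x,x_i)c_i(q(r))\,dr. \tag{12}
$$
The integrated gap also passes to the limit and is zero. Hence $q(r)$ is supported on $\mathcal A(r)$ for almost every $r$.

Fix $s<S$. Form $\psi_\nu$, $\psi^*$ and $\gamma=\gamma(s)$ as in (1), for $\bar\Theta_s$ and $\mathcal A(s)$. In $\mathcal H_{\bar\Theta_s}$, put
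$$
v(r)=\int_s^{s+r}\sum_\nu q_\nu(r')\psi_\nu\,dr' .
$$
By continuity of the kernel, $\bar F_{s+r}(x)=\bar F_s(x)+v(r)(x)+o(r)$. For small $r$ we also have $\mathcal A(s+r)\subseteq\mathcal A(s)$. Since $q(s+r)$ charges only smallest margins, for almost every such $r$,
$$
\langle v',v\rangle\le\min_{\nu\in\mathcal A(s)}\langle\psi_\nu,v\rangle+o(r)\le\langle\psi^*,v\rangle+o(r).
$$
By (1), $\langle v'-\psi^*,\psi^*\rangle\ge0$. Therefore
$$
\frac12\frac d{dr}\|v-r\psi^*\|^2=\langle v'-\psi^*,v\rangle-r\langle v'-\psi^*,\psi^*\rangle\le o(r),
$$
so $v(r)=r\psi^*+o(r)$. The right derivatives of $\bar F_s$ and $M(s)$ are thus $\psi^*$ and $\gamma(s)^2$. In particular, $M$ is nonnegative and nondecreasing.

### C.4 The margin grows at least linearly

Let $\vartheta^{\rm out}$ denote the rescaled last-layer parameters. The margins are linear in them, so
$$
\frac12\frac d{ds}\|\vartheta^{\rm out}\|^2=\sum_\nu q_\nu\bar\mu_\nu .
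$$
By (11), $\|\vartheta^{\rm out}(s)\|$ converges to $\Lambda(s)=(K+2\int_0^sM)^{1/2}$.

For any probability vector $q'$, linearity also gives $\sum q'_\nu\bar\mu_\nu\le\|\sum q'_\nu\nabla\bar\mu_\nu\|\,\|\vartheta^{\rm out}\|$. Passing to the limit yields $\gamma\ge M/\Lambda$. Since $\Lambda'=M/\Lambda$, almost everywhere
$$
\Big(\frac M\Lambda\Big)'=\frac{\gamma^2-M^2/\Lambda^2}{\Lambda}\ge0. \tag{13}
$$
By Lemma A.2 and continuity of the kernel, $\gamma\ge c$ on some interval $[0,s_0]$. After $s_0$, (13) gives $\gamma\ge M(s_0)/\Lambda(s_0)$. Hence $\gamma\ge\gamma_*>0$ on all of $[0,S_*)$.

The constant $\gamma_*$ can be chosen independently of $\alpha\in(0,1]$. Indeed, $\bar\Theta_0$ does not depend on $\alpha$, and all bounds above are uniform on a fixed interval shorter than $S_*(1)$.

Define $\tau_*=\lim_{s\uparrow S_*}M(s)$ and $s(\tau)=M^{-1}(\tau)$. Then $\tau_*\ge\gamma_*^2S_*$, which gives the claims about $\tau_*$, and $s(\tau)\le\tau/\gamma_*^2$. By Section C.3, the right derivative of $F_\tau=\bar F_{s(\tau)}$ is $\psi^*/\gamma^2$. With (1), this proves Theorem 3.2.

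### C.5 The original clock

We have $t(s)=\sqrt n\int_0^sZ^{-1}dr$. By (11) and Section C.2,
$$
Z(r)^{-1}=\exp\big(\sqrt n\,(M(r)+o_P(1))\big)
$$
uniformly on $[0,S]$. As $M$ is nonnegative and increasing, $\log(1+t(s))/\sqrt n\le M(s)+o_P(1)$.

For $s\ge\epsilon$, integrating over $[s-\epsilon,s]$ gives the lower bound $M(s)-C\epsilon-o_P(1)$. For $s<\epsilon$ the same bound is trivial. Thus
$$
\sup_{s\le S}\Big|\frac{\log(1+t(s))}{\sqrt n}-M(s)\Big|\to0
$$
in probability. Choose $S$ with $M(S)>T$. The time $e^{\tau\sqrt n}-1$ then corresponds to $s(\tau)+o_P(1)$, uniformly for $\tau\le T$. Section C.2 now proves Theorem 3.1. ∎

## Appendix D. Proofs of the remaining results of Section 3

**Proof of Theorem 3.3.** Work with the finite-width flow at a small rescaled time $s$. Put $\bar c_i=\int_0^sc_i(q)\,dr$ and $\omega=\rho s+e^{-c\rho^2}$. Since $\sum_i(\bar c_i)_{y_i}=s$, the stacked vector $\bar c$ has norm at least $s/\sqrt N$. By (6) at $k=0$,
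$$
\vartheta(s)-\vartheta(0)=\sum_iJ_{\theta_0}(x_i)^\top\bar c_i+O(s\omega).
$$
Let $\theta^{[l]}$ take layers $1,\dots,l$ from time $s$ and the other layers from initialization. Let $\hat\Theta^{\le l}$ be the contribution of layers $1,\dots,l$ to the initial NTK on the training set. A second application of (6) gives, on the training set,
$$
\frac{f_{\theta^{[l]}}-f_{\theta_0}}{\sqrt n}=\hat\Theta^{\le l}\bar c+O(s\omega).
$$
By Lemma A.2, the smallest eigenvalue of $\hat\Theta^{\le l}$ is bounded below w.h.p. For $\alpha=0$ and $l=L$, the required convergence at initialization comes from Lemma B.3. Choosing $\rho$ large and then $s$ small makes the norm of the right side at least $cs$.

With the upper layers at initialization, the output is a $C$-Lipschitz function of $h^l$ in Euclidean norm. So $h^l(x_i)$ has moved by at least $cs\sqrt n$ for some $i$. Finally, $s(\tau)\asymp\tau$ near zero, and $n_l\le Cn$ for the layers in the statement. ∎

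**Proof of Proposition 3.4.** System (2), restricted to $\mathcal D$, is linear in the controls. Its vector fields are locally Lipschitz and grow at most linearly. If step controls converge weak-$*$, then for each initial value their Euler solutions converge uniformly to the solution of (2), by Arzelà–Ascoli and uniqueness. The growth bound in Section B.2 allows dominated convergence in (3).

Apply this to the greedy controls, with a diagonal subsequence over $S$. This gives existence. Conversely, let $q$ be any choice as in the statement, and let $q_k$ be its average over $[k\eta,(k+1)\eta]$. These controls converge to $q$. Their gaps tend to zero, because the margins in (3) are continuous and the Euler margins converge uniformly. Lemma C.1 identifies (3) with the limit of the network. ∎

**Proof of Corollary 3.5.** One iteration is an Euler step of the rescaled flow of duration $\eta_0Z/(\mathcal L\sqrt n)$. Applying $\ell e^{-\ell}\le1-e^{-\ell}\le\ell$ to each sample loss gives $e^{-\mathcal L}\le Z/\mathcal L\le1$.

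On the balls in Proposition B.1(b), the Jacobian is bounded and Lipschitz. The function-space gradient and Hessian of the loss have norm at most $CZ$. Hence $\|\nabla\mathcal L\|+\|\nabla^2\mathcal L\|\le C\mathcal L$, and so $\|\nabla^2\log\mathcal L\|\le C$. For $\eta_0\le1/C$ the loss decreases, and (11) applies to every iterate in these balls.

The proof of Lemma C.1 now applies to the interpolated iterates. Evaluating gradients and margins at the preceding iterate adds an error $O(\rho/\sqrt n)$. The iterates therefore converge to $(\bar F_s,\bar\Theta_s)$ in the clock $s$.

For $s\ge\epsilon$ the limiting margin is positive, so $\mathcal L\to0$ and $Z/\mathcal L\to1$ uniformly. Reaching $\epsilon$ takes at most $1+\epsilon e^{\mathcal L(\theta_0)}\sqrt n/\eta_0$ steps. Letting $\epsilon\to0$ shows that iterate $k$ has rescaled time $k\eta_0/\sqrt n+o_P(1)$, uniformly on the horizon. ∎

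## Appendix E. Proof of Proposition 5.1

Write the labels as $y=\pm1$. Let $x$ be uniform on $[-r,r]$, where $r\le1$, and let $y=\operatorname{sign}(x+\delta r)$. Then $\mathbb Ey=\delta$. Choose $N$, independently of $r$, so that with probability at least $1-\delta/2$:

- both labels occur and $\sum_iy_i\ge\delta N/2$;
- the interval between the largest negatively labeled input and the smallest positively labeled input has probability at most $\delta$.

Let $\phi(z)=z+\chi(\omega z)/\omega$, where $\chi$ is smooth and $1$-periodic, $\chi'\ge-1/2$, and $\int_0^1\chi'^2=A$. Narrow positive spikes in $\chi'$ make $A$ as large as we wish.

**Small $\tau$.** For $x\ne x'$, the pair $(H_0(x),H_0(x'))$ has a density. By the Riemann–Lebesgue lemma, the scalar NTK converges as $\omega\to\infty$ to
$$
3+2xx'+A(1+x^2)1_{x=x'} .
$$
For $A\ge10N$, the coefficients $v_i$ that interpolate the labels with this kernel satisfy $Av_i=y_i+O(r^2+N/A)$. Choose $r$ small and $A$ large. Then $y_iv_i>0$ for every $i$, and away from the sample
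$$
A\sum_i(3+2xx_i)v_i\ge\tfrac32\delta N-CN(r^2+N/A)>0 .
$$
For a fixed sample and test input, these strict inequalities persist for large finite $\omega$. The signs $y_iv_i>0$ verify the SVM optimality conditions, so the interpolant is the logit difference of the NTK support vector machine.

By dominated convergence we can fix $\omega$ so that, outside a further sample event of probability $\delta/2$, this logit difference is positive on a set of probability at least $1-\delta/2$. It then has the wrong sign with probability at least $1/2-\delta$. Theorem 3.2 at $\tau=0$ and Fatou's lemma give the first claim.

**Large $\tau$.** In (2), write $H(x)=w\cdot(x,1)$ and $U=G_1-G_2$. Then
$$
w'=U\sum_iq_iy_i\phi'(H(x_i))(x_i,1).
$$
The vector $(1,\delta r)$ strictly separates the sample, and $\phi'\ge1/2$. Hence $\mathbb E\|w'\|^2\ge c\,\mathbb EU^2$.

For almost every $s$, all active margins have derivative $M'=\gamma^2$. Averaging them against $q$ and using (3) and (12) gives
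$$
\gamma^2=\mathbb E\|w'\|^2+\mathbb E\|G'\|^2+\|B'\|^2 .
$$
Here $\Lambda^2=\mathbb E\|G\|^2+\|B\|^2$, so the last two terms sum to at least $(\Lambda')^2=M^2/\Lambda^2$. Equation (13) gives $(M/\Lambda)'\ge c\,\mathbb EU^2/\Lambda$.

Next, $\|w\|_{L^2}\le C+\int_0^s\gamma\le C+M/\gamma_*$. Adding the margins of two oppositely labeled inputs cancels the output bias and yields
$$
2M\le C\|U\|_{L^2}\|w\|_{L^2}.
$$
Thus $\mathbb EU^2\ge c$ for $s\ge1$. If $M/\Lambda=\Lambda'$ were bounded, we would have $\Lambda\le C(1+s)$ and $(M/\Lambda)'\ge c/(1+s)$, a contradiction. By monotonicity, $M/\Lambda\to\infty$.

Since $\phi(z)-z$ is bounded, (3) shows that the logit difference is an affine function of $x$ plus $O(\Lambda)$, uniformly in $x$. After division by $M$, it is therefore within $o(1)$ of an affine function with training margin at least $1-o(1)$. For large $s$, it classifies correctly every input outside the interval between the two classes of training points. That interval has probability at most $\delta$. ∎
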